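# Best m-Term Rates up to m^{-1/2} for Damped Multilevel Gauss-Southwell Relaxation on Poisson Model Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gauss-Southwell method for the Poisson equation on the generating system formed by the multilinear nodal functions of all levels of a uniform grid hierarchy. Each step relaxes one unknown with largest residual. No mesh is marked or coarsened, and no Galerkin system is solved. Consider a Lipschitz polygon composed of unit squares, dyadic refinement, and a relaxation parameter $0<\omega\le 1/8$. We prove that, for $0<s\le1/2$, the energy error after $m$ steps is $O(m^{-s})$ whenever the best $m$-term approximation error is. In particular, it is $O(m^{-1/2})$ for every square-integrable right-hand side, even with re-entrant corners. The comparison with best $m$-term approximation also holds for $\omega=1$ if the refinement ratio is 16 or a larger power of two. On cubes of any dimension $d\ge2$ it holds for each $\omega\in(0,2)$ if the ratio is a sufficiently large power of two. The bounds count relaxation steps, not arithmetic operations. Dyadic refinement with $\omega=1$ remains open.

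*Keywords:* subspace correction, Gauss-Southwell, multilevel frame, adaptivity, pure greedy algorithm

*MSC:* 65F10, 65N55, 65N30, 41A25

## 1. Introduction

This paper takes up a question behind the work of Griebel and Oswald [10] on greedy multiplicative Schwarz methods. Their motivating example was the Poisson equation, discretized with the nodal functions of all levels at once [9], and they hoped that a theory for infinite splittings would explain adaptive multilevel relaxation as proposed by Rüde [18]. If we always relax the unknown with the largest residual, on whatever level, do we get the convergence rates of an optimal adaptive method?

The estimate in [10] cannot decide this. For $N$ unknowns it gives a reduction factor $1-c/N$ per step, which is void for $N=\infty$. In the sequel [11], the rate $m^{-1/2}$ was proved on the class $\mathcal A_1$ of summable expansions, but for a different algorithm which rescales the whole iterate in each step (see also [2]). Whether the original iteration attains this rate for stable splittings is posed there as an open problem [11, Remark 3].

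In approximation theory the original iteration is called the pure greedy algorithm. For general dictionaries and $\omega=1$, its exponent on $\mathcal A_1$ is about $0.182$, and this is sharp [6, 19, 13]. For small $\omega$, the best known exponent is about $0.305$, see [13]. Livshitz [16] obtained the optimal exponents for cumulative coherence below $1/3$, but the infinite multilevel system has infinite cumulative coherence. Optimal rates are known for adaptive wavelet and finite element methods [4, 3, 20], recently also for any bulk parameter below one [7], for maximum marking [15], and for methods driven by multilevel frame residuals [1]. These algorithms select a discretization space and solve on it to a prescribed accuracy before enlarging it. Gauss-Southwell relaxation has no such control. Each step creates residuals on all finer levels, which could trigger a cascade of needless fine-level steps.

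We show that, for Poisson model problems and an explicit range of parameters, this does not spoil the rate. Up to the exponent $1/2$, the iteration of [10] converges as fast as best $m$-term approximation, and hence as fast as any other ordering of the relaxations. To our knowledge, this is the first such result for a multilevel finite element frame in dimension $d\ge2$.

Section 2 fixes the setting. Section 3 contains the main theorem, its proof, and some comments. The lattice estimates used in the proof, including all numerical constants, are derived in Section 4.

## 2. Multilevel Splittings and the Southwell-Schwarz Algorithm

We consider two kinds of domains $\Omega\subset\mathbb R^d$:

- $d=2$, and $\Omega$ is a Lipschitz domain whose closure is a finite union of unit squares of the integer grid, for example the unit square or an L-shaped domain;
- $d\ge3$, and $\Omega=(0,1)^d$.

Let $a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$. Fix a refinement ratio $M\in\{2,4,8,\dots\}$ and put $h_j=M^{-j}$. For $j\ge0$, let $V_j\subset H_0^1(\Omega)$ be the multilinear finite element space on the grid $h_j\mathbb Z^d$, with interior nodes $\mathcal N_j$ and nodal functions $\phi_{j,x}$, normalized by $\|\phi_{j,x}\|_a=1$. For $1\le J\le\infty$, let $\Phi$ consist of all these functions with $j\le J$. Its closed span $V$ is $V_J$ or $H^1_0(\Omega)$. Given a bounded linear functional $F$, the problem is

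(A) Find $u\in V$ such that $a(u,v)=F(v)$ for all $v\in V$.

We write $\lesssim$ for inequalities up to constants independent of $J$, of the levels, and of the functions involved. Sums over levels stop at $J$. With $Q_j$ the $L_2$-projection onto $V_j$, we use the standard estimates [17]

$$\Big\|\sum_{\phi\in\Phi} c_\phi\phi\Big\|_a^2\lesssim\sum_{\phi\in\Phi} c_\phi^2,\qquad \sum_{j}h_j^{-2}\|v-Q_jv\|_{L_2}^2\lesssim\|v\|_a^2. \tag{1}$$

By the first one, the largest residual $t(e):=\max_{\phi\in\Phi}|a(e,\phi)|$ is attained for each $e\in V$.

Fix $0<\omega<2$ and $0<\beta\le1$. The *Southwell-Schwarz iteration* of [10] starts from $u^{(0)}=0$ and repeats the following steps, where $e^{(m)}=u-u^{(m)}$ and $t_m=t(e^{(m)})$.

1. **Greedy pick**: Choose $\phi\in\Phi$ whose residual $r=F(\phi)-a(u^{(m)},\phi)$ satisfies $|r|\ge\beta t_m$.
2. **Linear update**: Set $u^{(m+1)}=u^{(m)}+\omega r\phi$.

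The Gauss-Southwell rule is the case $\beta=1$. In all cases,

$$\|e^{(m+1)}\|_a^2\le\|e^{(m)}\|_a^2-\omega(2-\omega)\beta^2t_m^2. \tag{2}$$

Let $\sigma_n(u)$ be the infimum of $\|u-v\|_a$ over all linear combinations $v$ of at most $n$ elements of $\Phi$. Since $u^{(m)}$ has at most $m$ terms, $\sigma_m(u)$ is a lower bound for the error under every ordering. Finally, $\|\cdot\|_{\mathcal A_1}$ denotes the gauge of the closed convex hull of $\pm\Phi$.

## 3. Convergence Results and Discussion

**Theorem 1** *Let $\Omega$ and $M$ be as in Section 2. With a suitable constant $C_d$ depending only on $d$, set*

$$q=\begin{cases}0.934,& d=2,\ M=2,\\ (2.01+\tfrac43\ln M)/M,& d=2,\ M\ge4,\\ C_dM^{-d/2}\ln M,& d\ge3,\end{cases}$$

*and assume that*

$$(2-\omega)\beta>2q. \tag{3}$$

*Then the following holds with $C=C(\Omega,M,\omega,\beta)$.*

*a) For every $J\le\infty$, every $u\in V$, and every realization of the iteration,*

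$$\|u-u^{(m)}\|_a\le C\,m^{-1/2}\max_{1\le n\le m}n^{1/2}\sigma_{n-1}(u),\qquad m\ge1. \tag{4}$$

*In particular, for $0<s\le1/2$ the error is $O(m^{-s})$ if and only if $\sigma_m(u)=O(m^{-s})$.*

*b) We have $\|u-u^{(m)}\|_a\le Cm^{-1/2}\|u\|_{\mathcal A_1}$. If $d=2$, $J=\infty$ and $F(v)=\int_\Omega fv\,dx$, then*

$$\|u-u^{(m)}\|_a\le Cm^{-1/2}\|f\|_{L_2}.$$

For $d=2$ and $\beta=1$, condition (3) holds if $M=2$ and $\omega\le1/8$, or if $M\ge16$ and $\omega\le1$. For arbitrary $d$, $\omega$, $\beta$, it holds if $M$ is large.

The idea of the proof is as follows. Let $P_j$ be the $a$-orthogonal projection onto $V_j$. Suppose that $|a(P_je,\phi)|\le q\,t(e)$ for all $\phi$ of level greater than $j$. This is a form of Tropp's exact recovery condition [22, 8]. Under (3), steps on such levels then decrease $\|e-P_je\|_a$, and the other steps leave it unchanged. So coarse-level error cannot feed the fine levels. We localize this monotonicity with weights that follow the solution. The weights also allow us to use an average of the condition over levels, which is essential for $M=2$.

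We need some notation. Put $\Delta_i=P_i-P_{i-1}$ and $\mathcal N_i^+=\mathcal N_i\setminus\mathcal N_{i-1}$, and let $I_i$ be nodal interpolation onto $V_i$. Objects with index $-1$ are zero or empty. Define vectors $y_i(e)$ and matrices $S_i$, indexed by $\mathcal N_i^+$, by

$$P_ie-I_{i-1}P_ie=\sum_{z\in\mathcal N_i^+}y_i(e)(z)\,\phi_{i,z},\qquad S_i(z,z')=a(\Delta_i\phi_{i,z},\phi_{i,z'}).$$

Then

$$a(\Delta_ie,w)=\langle S_iy_i(e),y_i(w)\rangle,\qquad |y|^2\lesssim\langle S_iy,y\rangle\lesssim|y|^2. \tag{5}$$

To see the bounds, note that $g=\sum y(z)\phi_{i,z}$ satisfies $g=(1-I_{i-1})\Delta_ig$. Norm equivalence on each coarse cell shows that $I_{i-1}$ is bounded on $V_i$ in energy and that $\|g\|_a$ is equivalent to $|y|$.

Let $\Gamma$ be the set of corners of $\Omega$ if $d=2$, and $\Gamma=\{0\}$ otherwise. We identify all points of $\Gamma$ by using the pseudometric

$$\operatorname{dist}(x,z)=\min\{|x-z|,\ |x-\Gamma|+|z-\Gamma|\},$$

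where $|x-\Gamma|$ is the Euclidean distance to $\Gamma$. The next result is proved in Section 4.

**Proposition 2** *a) There is $\alpha\in(0,1)$ such that, with $K_i(x,z)=(1+\operatorname{dist}(x,z)/h_i)^{-d-\alpha}$,*

$$|y_i(e)(z)|\lesssim t(e),\qquad |S_i(z,z')|\lesssim K_i(z,z'),\qquad |y_i(\phi_{j,x})(z)|\lesssim M^{i-j}K_i(x,z).$$

*Moreover, $y_i(\phi_{j,x})=0$ for $i>j$.*

*b) There are at most three nonincreasing null sequences $(q_n)_{n\ge1}$, each satisfying*

$$(1-M^{-d})\sum_{n\ge1}M^{-d(n-1)}q_n\le q, \tag{6}$$

*with the following property. For every $\varepsilon>0$ there is $R_1\ge1$ such that, whenever $\phi_{j,x}\in\Phi$ and $|x-\Gamma|\ge R_1h_j$, one of the sequences satisfies*

$$|a(P_{j-n}e,\phi_{j,x})|\le(q_n+\varepsilon)\,t(e),\qquad 1\le n\le j,\quad e\in V.$$

For $R\ge1$, a ball of radius $Rh_i$ contains $O(R^d)$ nodes of level $i$. Therefore

$$\sum_{z\in\mathcal N_i}K_i(x,z)\min\Big\{1,\frac{1+\operatorname{dist}(x,z)/h_i}{R}\Big\}\lesssim R^{-\alpha},\qquad R\ge1. \tag{7}$$

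In particular, $|a(\Delta_ie,\phi_{j,x})|\lesssim M^{i-j}t(e)$ by (5).

We also need a Bernstein-type lemma of a kind familiar from nonlinear approximation, compare [5].

**Lemma 3** *Every combination $v$ of $n$ elements of $\Phi$ has a representation $v=\sum c_\phi\phi$ with $O(n)$ terms and $\sum c_\phi^2\lesssim\|v\|_a^2$.*

**Proof.** Let $v_j$ be the sum of the given terms of level at most $j$, and $U_j$ the union of the supports of the others. Call a cell of level $j$ heavy if $U_j$ covers more than half of it, and light otherwise. The number of heavy cells of all levels is at most $2\sum_jh_j^{-d}|U_j|\lesssim n$.

Define $w_j\in V_j$ by $w_j=v_j$ at vertices of light cells and $w_j=Q_jv$ at all other nodes. On a light cell $T$, the Remez inequality for polynomials gives

$$\|v_j-Q_jv\|_{L_2(T)}\lesssim\|v_j-Q_jv\|_{L_2(T\setminus U_j)}\le\|v-Q_jv\|_{L_2(T)}.$$

Hence $\|v-w_j\|_{L_2}\lesssim\|v-Q_jv\|_{L_2}$, and $w_j=v$ from the finest occurring level on. Write $v=\sum_j(w_j-w_{j-1})$ and expand each difference on level $j$. The coefficient bound follows from (1). The number of terms is $O(n)$, because $w_j-v_j$ vanishes at all nodes of level $j$ except vertices of heavy cells. ∎

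**Proof of Theorem 1.** Put $\varepsilon=((2-\omega)\beta-2q)/28$, and take $R_1$ from Proposition 2. Choose $\nu\in(d,d+2\alpha)$ so close to $d$ that $\rho=M^{-\nu}$ satisfies

$$(1-\rho)\sum_{n\ge1}\rho^{n-1}q_n\le q+\varepsilon \tag{8}$$

for each of the sequences. Choose $\gamma\in(d/\nu,1)$ and set $p=2\gamma/(1+\gamma)$. Then $d/(d+\alpha)<p<1$ and $\gamma(2-p)=p$. Three more parameters $R_0,\delta,R$ will be fixed in this order. Constants do not depend on $R$ unless indicated.

*Step 1: Local coordinates for the energy.* For $x,z\in\mathcal N_i^+$ let

$$\psi_z(x)=\Big(1-\frac{\operatorname{dist}(x,z)}{R_0h_i}\Big)_+,\qquad \zeta_z(x)=\psi_z(x)\Big(\sum_{z'}\psi_{z'}(x)^2\Big)^{-1/2}.$$

Doubling a ball centered at $x$ increases the number of its nodes by a bounded factor. Since $\psi_z$ is Lipschitz, this gives

$$0\le1-\sum_z\zeta_z(x)\zeta_z(x')\lesssim\min\{1,\operatorname{dist}(x,x')/(R_0h_i)\}.$$

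Define vectors $Y_{i,z}(e)=S_i^{1/2}(\zeta_z\,y_i(e))$, where the product is pointwise. By (5), (7) and Proposition 2 a), we can fix $R_0$ so large that

$$\Big|\sum_z\langle Y_{i,z}(e),Y_{i,z}(\phi_{j,x})\rangle-a(\Delta_ie,\phi_{j,x})\Big|\le\varepsilon M^{i-j}t(e). \tag{9}$$

Moreover, $\sum_{i,z}|Y_{i,z}(e)|^2$ is equivalent to $\|e\|_a^2$, and

$$|Y_{i,z}(e)|\lesssim t(e),\qquad |Y_{i,z}(\phi_{j,x})|\lesssim M^{i-j}K_i(x,z), \tag{10}$$

with $Y_{i,z}(\phi_{j,x})=0$ for $i>j$.

*Step 2: The Lyapunov functional.* Let $0<\delta\le1/2$ and $R\ge R_1$. A sequence $\theta=(\theta_i)_{i\ge0}$ of nonnegative functions on $\overline\Omega$ is called admissible if

- (W1) $\theta_i(x)\le\exp\big(\nu\operatorname{dist}(x,z)/(Rh_i)\big)\,\theta_i(z)$ for all $x,z$;
- (W2) $\rho\,\theta_{i-1}\le\theta_i\le(1+\delta)\theta_{i-1}$ for $i\ge1$;
- (W3) $\theta_{i-1}\le(1+\delta)\theta_i$ on $\Gamma$ for $i\ge1$.

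These sequences form a convex cone containing the nonnegative constants. They are a spatially local analogue of Tao's frequency envelopes [21]. For $\tau>0$ and any square-summable family of vectors $Y=(Y_{i,z})$, put

$$\Psi_\tau(Y)=\inf_{\theta\text{ admissible}}\ \sum_i\sum_{z\in\mathcal N_i^+}\Big(\frac{|Y_{i,z}|^2}{1+\theta_i(z)}+\tau^2\theta_i(z)^\gamma\Big).$$

Distinguishing $\theta_i(z)\le1$ from $\theta_i(z)>1$ and using (10), we get

$$\|e\|_a^2\lesssim\Psi_\tau(Y(e))\qquad\text{if } t(e)\le\tau. \tag{11}$$

Next, let $X$ be a family supported on one level $l$, with $|X_{l,z}|\le c\,(1+\operatorname{dist}(x,z)/(Rh_l))^{-d-\alpha}$ for some $x$ and $c>0$. We claim that

$$\Psi_\tau(Y+X)-\Psi_\tau(Y)\lesssim R^d\tau^{2-p}c^p. \tag{12}$$

For $l\in\mathbb Z$, set

$$\eta^{l,x}_i(z)=(1+\delta)^{i-l}\Big(1+\frac{\operatorname{dist}(x,z)}{Rh_i}\Big)^{-\nu}\quad(i\le l),\qquad \eta^{l,x}_i=\rho^{i-l}\eta^{l,x}_l\quad(i>l).$$

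This sequence satisfies (W1), (W2) and $\eta_i^{l,x}\le(1+\delta)^{-|i-l|}$. Since $\nu\gamma>d$ and $\rho^\gamma M^d<1$, we have $\sum_{i,z}\eta^{l,x}_i(z)^\gamma\lesssim R^d$.

To obtain (W3), take $x_0\in\Gamma$ and let $\tilde\eta=\sum_{k\in\mathbb Z}(1+\delta/2)^{-|k-l|}\eta^{k,x_0}$. On $\Gamma$ this is a convolution in the level index. So there $\tilde\eta_{i-1}\le(1+\delta/2)\tilde\eta_i$ and $\eta_i^{l,x}\le\tilde\eta_i$. It follows that $\eta=\eta^{l,x}+(1+2/\delta)\tilde\eta$ is admissible. It satisfies

$$\sum_{i,z}\eta_i(z)^\gamma\lesssim R^d,\qquad \sum_z|X_{l,z}|^2/\eta_l(z)\lesssim c^2R^d,$$

the latter because $\nu<d+2\alpha$. Now replace $\theta$ by $\theta+\lambda\eta$ with $\lambda=(c/\tau)^{2-p}$. The claim follows from

$$\frac{|Y+X|^2}{1+\theta+\lambda\eta}\le\frac{|Y|^2}{1+\theta}+\frac{|X|^2}{\lambda\eta},\qquad(\theta+\lambda\eta)^\gamma\le\theta^\gamma+\lambda^\gamma\eta^\gamma.$$

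*Step 3: One relaxation step.* We show that, for suitable $\delta$ and all large $R$,

$$\Psi_\tau(Y(e^{(m+1)}))-\Psi_\tau(Y(e^{(m)}))\lesssim R^{d-(d+\alpha)p}\,\tau^{2-p}t_m^p. \tag{13}$$

Write $e=e^{(m)}$, $t=t_m$, and let $\phi=\phi_{j,x}$ be the chosen function. Split $Y(\phi)=Y^{\rm near}+Y^{\rm far}$, where the near part keeps the entries with $\operatorname{dist}(x,z)\le Rh_i$. On level $i$, the family $\omega rY^{\rm far}$ satisfies the hypothesis of (12) with $c\lesssim tM^{i-j}R^{-d-\alpha}$. Summing over $i\le j$ gives the right-hand side of (13). It remains to show that subtracting $\omega rY^{\rm near}$ does not increase $\Psi_\tau$.

Fix an admissible $\theta$ and put $\chi_i=1/(1+\theta_i)$. Let $x_*=x$ if $|x-\Gamma|\ge R_1h_j$, and $x_*\in\Gamma$ otherwise. The weighted sum of squares changes by $\chi_j(x_*)\big(-2\omega r\Lambda(e)+\omega^2r^2\Lambda(\phi)\big)$, where

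$$\Lambda(w)=\sum_{i,z}\frac{\chi_i(z)}{\chi_j(x_*)}\langle Y_{i,z}(w),Y^{\rm near}_{i,z}\rangle.$$

Put $c_i=\chi_i(x_*)/\chi_j(x_*)$. By (W2), $\rho\le c_{i-1}/c_i\le1+\delta$, so $\sum_{i\le j}c_iM^{i-j}\le4$. Replace $\chi_i(z)$ by $\chi_i(x_*)$ and then restore the far entries. By (W1), (7) and (10), this changes $\Lambda(w)$ by $O(R_1R^{-\alpha})t(w)$. With (9), for large $R$,

$$\Big|\Lambda(w)-\sum_{i\le j}c_i\,a(\Delta_iw,\phi)\Big|\le5\varepsilon\,t(w).$$

Let $\tilde c_i=\min_{i\le l\le j}c_l$ if $x_*=x$, and $\tilde c_i=1$ if $x_*\in\Gamma$. By (W2) and (W3), $|c_i-\tilde c_i|\le(1+\delta)^{j-i}-1$ in both cases. Replacing $c_i$ by $\tilde c_i$ thus costs $O(\delta)t(w)$, and we fix $\delta$ so that this is at most $\varepsilon t(w)$. Since $t(\phi)=1$ and $\tilde c_i\le1$, we obtain $\Lambda(\phi)\le1+6\varepsilon$.

For $w=e$, summation by parts gives

$$\sum_{i\le j}\tilde c_i\,a(\Delta_ie,\phi)=r-\sum_{n=1}^j(\tilde c_{j-n+1}-\tilde c_{j-n})\,a(P_{j-n}e,\phi).$$

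The last sum vanishes if $x_*\in\Gamma$. Otherwise its coefficients are nonnegative, and the first $n$ of them add up to $1-\tilde c_{j-n}\le1-\rho^n$. As $(q_n)$ is nonincreasing, Proposition 2 b) and (8) bound the modulus of the sum by $(q+2\varepsilon)t$. Hence $|\Lambda(e)-r|\le(q+8\varepsilon)t$, and

$$-2\omega r\Lambda(e)+\omega^2r^2\Lambda(\phi)\le\omega|r|\,t\,\big(-(2-\omega)\beta+2q+28\varepsilon\big)=0.$$

This proves (13).

*Step 4: Counting the steps.* We prove (4) for a fixed $m=\bar m$. Scale $u$ so that $\sigma_{n-1}(u)\le n^{-1/2}$ for $1\le n\le\bar m$. Let $2^k\le\bar m$ and $\tau=2^{-k}$. For $0\le l\le k$ choose $v_l$ with fewer than $2^l$ terms and $\|u-v_l\|_a\le2\cdot2^{-l/2}$; thus $v_0=0$.

By Lemma 3 and Hölder's inequality, $v_l-v_{l-1}$ has a representation with $\sum|c_\phi|^p\lesssim2^{l(1-p)}$. Use $\theta=0$ for $u-v_k$, and add the terms of $v_k$ by means of (10) and (12). This gives

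$$\Psi_\tau(Y(u))\lesssim2^{-k}+R^d\,2^{-k(2-p)}2^{k(1-p)}\lesssim R^d\,2^{-k}.$$

Let $m_l$ be the first index $m$ with $t_m\le2^{-l}$, and $E_l=\|e^{(m_l)}\|_a^2$. These indices exist by (2), and $m_0=0$, $E_0\le1$. For $m<m_l$ we have $t_m>2^{-l}$, so (2) yields

$$m_l-m_{l-1}\lesssim4^lE_{l-1},\qquad\sum_{m_{l-1}\le m<m_l}t_m^p\lesssim2^{l(2-p)}E_{l-1}.$$

Combining this with (11) and (13), we find

$$2^kE_k\le C_1R^d+C_2R^{d-(d+\alpha)p}\sum_{l=1}^k2^{-(k-l)(1-p)}\,2^{l-1}E_{l-1}.$$

The exponent $d-(d+\alpha)p$ is negative. Fix $R$ so large that $C_2R^{d-(d+\alpha)p}\le(1-2^{p-1})/2$. By induction, $2^kE_k\le\max\{1,2C_1R^d\}$ whenever $2^k\le\bar m$. Consequently $m_k\le C_32^k$ for some $C_3\ge1$. Take the largest $k$ with $C_32^k\le\bar m$. Then $\|e^{(\bar m)}\|_a^2\le E_k\lesssim1/\bar m$. The case $\bar m<C_3$ is trivial. This proves part a).

*Step 5: Part b).* The first bound follows from the classical estimate $\sigma_n(u)\le n^{-1/2}\|u\|_{\mathcal A_1}$, see [6], together with $\|u\|_a\le\|u\|_{\mathcal A_1}$.

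For the second, let $\|f\|_{L_2}=1$. All angles are at most $3\pi/2$, so $\|u\|_{W^{2,4/3}}\lesssim1$, see [12]. By the Bramble-Hilbert lemma, the $O(h_j^{-2})$ coefficients of $(I_j-I_{j-1})u$ satisfy $\sum_x|c_{j,x}|^{4/3}\lesssim h_j^{2/3}$. The number of coefficients of all levels exceeding $\tau$ in modulus is therefore

$$\lesssim\sum_j\min\{h_j^{-2},h_j^{2/3}\tau^{-4/3}\}\lesssim\tau^{-1}.$$

Keeping the $n$ largest and using (1) gives $\sigma_n(u)\lesssim(n+1)^{-1/2}$. ∎

Some comments on the scope of the theorem follow.

- For finite $J$, the estimate of [10] needs a multiple of $\dim V_J$ steps to guarantee a fixed error reduction. The bound (4) is uniform in $J$, so it also describes the phase $m\ll\dim V_J$. The two bounds complement each other.

- On an L-shaped domain, uniform refinement with $m$ unknowns gives in general only the rate $m^{-1/3}$. Part b) shows that relaxation alone recovers $m^{-1/2}$, without being told where the corner is. The range $s\le1/2$ contains the natural range $s\le1/d$ of multilinear elements.

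- Part b) gives the exponent asked for in [11, Remark 3] for the frames satisfying (3). It says nothing about general stable splittings, since the proof uses much more than the stability constants.

- Condition (3) is sufficient, and we do not claim that it is necessary. The experiments in [10] use the unit square with $M=2$ and no damping. We cover this generating system only with damping. Variable coefficients and unstructured grids are not treated, and the constant $C$ is not made explicit.

- We count relaxation steps. For $J=\infty$ the greedy pick is an idealization, as in [11]. For finite $J$, its implementation is discussed in [10, Section 4].

## 4. Lattice Estimates and Numerical Constants

We now prove Proposition 2. Fix a level $i$ and rescale, preserving energy, so that $h_i=1$. Functions in $V_i$ are identified with their nodal values. Let $H_{l,z}$ be the nodal function of height one on the grid $M^l\mathbb Z^d$. Put $v=P_ie$, and normalize $e$ by $t(e)\|H_{0,z}\|_a=1$. Then

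$$|a(v,H_{l,z})|\le M^{l(d-2)/2} \tag{14}$$

for $0\le l\le i$ and all interior nodes $z$. This bound survives odd reflection of $v$ across a side of $\Omega$, because nodal functions centered on the side give zero. On the cube it holds for all $l\ge0$ and all $z$ after odd periodic extension.

With $\mathbf e_k$ the coordinate vectors, let $D_kv(z)=2v(z)-v(z+\mathbf e_k)-v(z-\mathbf e_k)$. We have $a(v,H_{0,z})=Lv(z)$, where

$$L=\sum_kD_k\prod_{k'\ne k}(1-D_{k'}/6).$$

**Reduction to second differences.** The negative Laplacian of $v$ is concentrated on the grid hyperplanes. On those orthogonal to $\mathbf e_k$, its density is the multilinear interpolant of $D_kv$. Hence, for $n\ge1$,

$$\frac{a(v,\phi_{i+n,x})}{t(e)}=M^{-nd/2}\sum_{k:\,x_k\in\mathbb Z}\big(\text{a convex combination of values }D_kv(z),\ |z-x|_\infty\le1\big). \tag{15}$$

For $i\ge1$, the interpolation errors $y_i(e)(z)$ are also bounded local combinations of second differences of $v$. Furthermore, $S_i(z,z')=a(\phi_{i,z},\phi_{i,z'})-a(P_{i-1}\phi_{i,z},\phi_{i,z'})$. The assertions of part a) for $i=0$, and those on $y_i(\phi_{j,x})$ for $i\ge j$, are immediate. So part a) follows from

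$$|D_kv(z)|\lesssim1,\qquad |D_k^zD_{k'}^{z'}G(z,z')|\lesssim(1+\operatorname{dist}(z,z'))^{-d-\alpha}, \tag{16}$$

where $G$ is the Dirichlet Green's function of $L$. Only differences along segments in $\overline\Omega$ are needed.

**Proof of (16) for polygons.** Let $z_0,z_1$ be the end points of a grid edge in $\overline\Omega$. Define $g\in V_i$ by $a(g,w)=w(z_0)-w(z_1)$ for $w\in V_i$, and extend it by zero. We first show by hole filling that, for some $\alpha\in(0,1)$,

$$|g(z)|\lesssim(1+|z-z_0|)^{-\alpha}. \tag{17}$$

For $d=2$, the number $3a(w,w)$ is the sum of the squared differences of $w$ over all pairs of horizontal, vertical and diagonal neighbors. Thus $a(g,g)\le3$, and the maximum principle holds. Let $\mathcal C_r$ be the ring of nodes with $|z-z_0|_\infty=r$. Let $\mu(r)$ be the maximum of $|g|$ on and outside $\mathcal C_r$, and $E(r)$ the sum of the squared differences of $g$ there. For $r\ge2$, the maximum is attained on $\mathcal C_r$.

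If $2\le r<M^i/2$, then $g$ cannot have a strict sign on $\mathcal C_r$. Indeed, suppose that $c=\min_{\mathcal C_r}g>0$. Then all enclosed nodes lie in $\Omega$. Test with $w=c$ inside and $w=\min\{g,c\}$ outside. This gives $0=a(g,w)\ge a(w,w)>0$, a contradiction.

Hence $\mu(r)^2$ is at most $8r$ times the sum of the squared differences along $\mathcal C_r$. Summing over rings gives $\mu(2r)^2\lesssim E(r)-E(2r)$ for $2\le r\le M^i/4$. Testing with the nodal product $\zeta^2g$, where $\zeta$ rises linearly from $0$ on $\mathcal C_{2r}$ to $1$ on $\mathcal C_{4r}$, gives $E(4r)\lesssim\mu(2r)^2$. Therefore $E(4r)\le\vartheta E(r)$ with a fixed $\vartheta<1$. Since the rescaled domain has diameter $O(M^i)$, this proves (17).

We use the standard difference estimates [14, Theorem 6.3.8]. If $Lw=0$ in a ball of radius $r$, then the first and second differences of $w$ at its center are $O(r^{-1}\max|w|)$ and $O(r^{-2}\max|w|)$. By odd reflection they also apply near a side, provided that $r$ is at most a small multiple of the distance to $\Gamma$.

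Let $r=\operatorname{dist}(z,z')$. Then $|z-z'|\ge r$, and by symmetry we may assume $|z-\Gamma|\ge r/2$. The function $D_{k'}^{z'}G(\cdot,z')$ is a difference of two functions of type $g$. Thus (17) and the difference estimate give the second bound in (16).

For the first bound, split $g=\sum_{n\ge0}g_n$ by a smooth partition of unity subordinate to the regions $1+|z-z_0|\approx2^n$. Then

$$|g_n|\lesssim2^{-\alpha n},\qquad|D_kg_n(z)|\lesssim2^{-\alpha n}\min\{2^n,1+|z-\Gamma|\}^{-2}.$$

Expand $g_n$ by successive interpolation in the functions $H_{l,z}$, $0\le l\le\min\{n,i\}$. The last level has $O(1)$ coefficients, each of size $O(2^{-\alpha n})$. On the other levels the coefficients vanish unless $|z-z_0|\lesssim2^n+M^l$, and they are

$$\lesssim2^{-\alpha n}\min\big\{1,\ M^{2l}\min\{2^n,1+|z-\Gamma|\}^{-2}\big\}.$$

So on each level their moduli sum to $O((1+n)2^{-\alpha n})$. By (14),

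$$|v(z_0)-v(z_1)|=|a(v,g)|\lesssim\sum_n(1+n)^22^{-\alpha n}\lesssim1. \tag{18}$$

This proves (16) for polygons.

**Multilevel expansion of second differences.** Put $W=1-L/c$, with $c=3$ for $d=2$ and $c=4d$ otherwise. We identify convolution operators with their kernels. The symbol of $W$ has a nondegenerate maximum $1$ at the origin, and modulus below $1$ elsewhere. By Fourier inversion and integration by parts, differences of order $s$ of $W^n$ are

$$O\big(n^{-(d+s)/2}(1+|z|/\sqrt n)^{-K}\big)\quad\text{for every fixed }K. \tag{19}$$

By symmetry it suffices to treat $D_1$. With $\kappa_n=c^{-1}D_1W^n$,

$$D_1v=\sum_{n<N}\kappa_n*Lv+W^ND_1v. \tag{20}$$

On a polygon, at distance $\gg N$ from $\Gamma$, the last term is $O(N^{-1/2})$ by (18) and (19). On the cube it tends to zero, because $D_1v$ is periodic with mean zero.

Identify a finitely supported sequence $\kappa$ with its multilinear interpolant, so that $\langle\kappa,Lv\rangle=a(v,\kappa)$. By (14), this number is bounded in modulus by the *cost* $\sum|c_{l,z}|M^{l(d-2)/2}$ of any expansion $\kappa=\sum c_{l,z}H_{l,z}$. To lower the cost, we move smooth sequences to coarser levels.

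Let $\kappa'$ be the restriction of $\prod_k(1-D_k/4)\kappa$ to $2\mathbb Z^d$. With differences taken on the respective grids,

$$\|\kappa'\|_1\le2^{-d}\|\kappa\|_1,\qquad\|D_k\kappa'\|_1\le2^{2-d}\|D_k\kappa\|_1.$$

In one dimension, $\kappa$ minus the interpolant of $\kappa'$ equals $D\kappa/4$ at even points and $(1,4,1)*D\kappa/8$ at odd points. Telescoping over the coordinates, this remainder has $\ell_1$-norm at most $\frac12\sum_k\|D_k\kappa\|_1$ in any dimension. Moving by one level takes $\log_2M$ such steps. Written on the starting grid, their remainders have total norm at most $\frac16(M^2-1)\sum_k\|D_k\kappa\|_1$.

Put $T_N=\sum_{n\ge N}\kappa_n$. Choose $0=N_0<N_1<\dots$, and move $\kappa_n$ by $l$ levels if $N_l\le n<N_{l+1}$. For any translate of $T_0$, the resulting expansion has cost at most

$$\sum_{l\ge0}M^{-2l}\sum_{N_l\le n<N_{l+1}}\|\kappa_n\|_1+\frac{M^2-1}6\sum_{l\ge1}\sum_k\|D_kT_{N_l}\|_1. \tag{21}$$

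Below, $N_l$ is always comparable to $M^{2l}$ for $l\ge1$. Then the expansion of $\kappa_n$ alone is finite and costs $O(n^{-2}\log n)$. So the cost of the first $N$ terms converges to that of the whole expansion, uniformly in the translate.

**The cube.** Take $N_l=M^{2l}$ for $l\ge1$. By (19), $\|\kappa_n\|_1\lesssim1/(n+1)$ and $\|D_kT_N\|_1\lesssim1/N$, with constants depending only on $d$. Thus (20) and (21) give $|D_kv|\le d^{-1}C_d\ln M$. This is the first bound in (16). By (15), it also proves part b) with $q_n=C_dM^{-nd/2}\ln M$.

Moreover, $D_k^zD_{k'}^{z'}G(z,z')$ is a signed sum of the values of $c^{-1}\sum_nD_kD_{k'}W^n$ at $z-\tilde z$, where $\tilde z$ runs through the mirror images of $z'$. By (19), these values are $O((1+|z-\tilde z|)^{-d-2})$. Each reflected cube contains one image, and none is closer to $z$ than $z'$. This gives the second bound in (16) with $\alpha=1/2$, and completes the case $d\ge3$.

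**Explicit constants for $d=2$.** It suffices to bound costs on the whole lattice. Indeed, (15) and (16) give the estimate in part b) for all $n$ above some $n_0(\varepsilon)$. For $n\le n_0$, use (20) with $N=N(\varepsilon)$ large. Only finitely many nodal functions near $x$ then occur. If $R_1$ is large, they belong to levels $\ge0$ and lie in a box meeting at most one side of $\Omega$, so (14) applies to them.

Let $b=(1,1,1)/3$, let $b^n$ be its convolution powers, and put $f_n=b^n-b^{n+1}$. Then $W=b\otimes b$ and $\kappa_n=f_n\otimes b^n$. For $n=0,\dots,7$, the values of the even sequence $3^{n+1}f_n$ at $0,1,2,\dots$ are

$$\begin{gathered}(2,-1),\quad(0,1,-1),\quad(2,0,0,-1),\quad(2,2,-1,-1,-1),\\ (6,3,0,-3,-2,-1),\quad(12,9,0,-5,-6,-3,-1),\\ (30,21,4,-11,-14,-10,-4,-1),\quad(72,55,14,-21,-35,-28,-15,-5,-1).\end{gathered}$$

The sums of $|f_n|$ over the even and over the odd integers are both at most $s_n/2$, where

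$$s_0,\dots,s_7=\tfrac43,\tfrac49,\tfrac4{27},\tfrac4{27},\tfrac{28}{243},\tfrac{68}{729},\tfrac{172}{2187},\tfrac{436}{6561},\qquad s_n=\tfrac2{3n}\quad(n\ge8).$$

To verify this for $n\ge8$, write $3f_n$ as a convolution of first differences of $b^k$ and $b^{n-k}$, with $k=\lfloor n/2\rfloor$. By symmetry and unimodality, the modulus of the first difference of $b^k$ sums to $b^k(0)$ over each parity class. So each parity sum of $|f_n|$ is at most $\frac23b^k(0)b^{n-k}(0)$. The symbol $(1+2\cos\xi)/3$ lies in $[0,e^{-\xi^2/3}]$ for $|\xi|\le2\pi/3$, and has modulus at most $1/3$ on the rest of $[-\pi,\pi]$. Hence

$$b^k(0)\le\sqrt{3/(4\pi k)}+3^{-k-1}\le0.497/\sqrt k,\qquad k\ge4,$$

which suffices.

Put $B_N=\sum_{n\ge N}s_n^2$. Direct summation and comparison with integrals give $\sum_{n=2}^7s_n\le0.65$, $B_2\le0.136$, $B_0\le2.112$, and for $N\ge16$

$$3s_N(1+3^{-N})+6B_N\le\frac{4.76}N,\qquad\sum_{N\le n<M^2N}s_n\le\tfrac43\ln M+0.0212. \tag{22}$$

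The sequence $Z_N=\sum_{n\ge N}f_n\otimes f_n$ has $\ell_1$-norm at most $B_N/4$ on each of the four parity classes of $\mathbb Z^2$. From $LT_N=3\kappa_N$ and $L=D_1+D_2-D_1D_2/3$ we get

$$D_2T_N=3Z_N,\qquad D_1T_N=3\kappa_N-3(1-D_1/3)Z_N. \tag{23}$$

If $x$ is a node of level $i$ and $h=M^{-n}$, then (15) equals $h\big(Lv+\frac13(1-h)D_1D_2v\big)(x)$. Since $\|D_2T_0\|_1\le3B_0$, the corresponding cost is at most

$$h\,(3.112-2.112\,h). \tag{24}$$

At all other $x$, the sum in (15) has at most one term.

*The case $M\ge4$.* Take $N_l=M^{2l}$ for $l\ge1$. By (21)–(23), the cost of $T_0$ is at most

$$\frac{16}9+0.65+\frac23\ln\frac{M^2}{7.5}+\frac{\frac43\ln M+0.0212}{M^2-1}+\frac{4.76}6\le2.01+\frac43\ln M.$$

The right-hand side exceeds $3.112$. Hence $q_n=(2.01+\frac43\ln M)M^{-n}$ serves for all $x$, and it satisfies (6).

*The case $M=2$.* Here we make the first move by plain interpolation on $2\mathbb Z^2$. By (23), the interpolation error of any translate of $T_N$ vanishes at (even, even) points and equals

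$$\tfrac32\kappa_N-\tfrac32(1-D_1/3)Z_N,\qquad\tfrac32Z_N,\qquad\tfrac32\kappa_N-\tfrac14D_1Z_N$$

at (odd, even), (even, odd) and (odd, odd) points, respectively. Thus it is $\frac32\kappa_N$ restricted to odd columns, plus a sequence of norm at most $(\frac38+\frac38+\frac14)B_N=B_N$.

The restriction of $\kappa_n$ to $2\mathbb Z^2$ has norm at most $s_n(1+3^{-n})/4$. A coarse second difference is $(1,2,1)$ convolved with the fine one. So by (23), the two second differences of the restriction of $T_N$ have total norm at most $3s_N(1+3^{-N})+6B_N$. Apply (21) on $2\mathbb Z^2$ to the restricted terms with $n\ge2$, taking $N_l=4^{l+1}$ for $l\ge1$. By (22), the interpolant of $T_2$ costs at most

$$\frac14\sum_{n=2}^{15}s_n(1+3^{-n})+\frac{0.946}{12}+\frac{2.38}{12}\le0.2895+0.0789+0.1984<0.567.$$

Since $\|\kappa_0+\kappa_1\|_1=44/27$, every translate of $T_0$ costs at most

$$\frac{44}{27}+\frac32\cdot\frac2{27}+0.136+0.567<2.45. \tag{25}$$

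We need a better bound for the mean of $D_1v$ over two vertical neighbors in an even column, which we take to be column $0$. Denote this vertical mean by a bar, and interpolate $\bar T_1$ instead of $\bar T_2$. The sum of $\bar\kappa_0$ and the odd columns of $\frac32\bar\kappa_1$ has the column $(1,1)/3$ and two columns $(1,-4,-4,1)/36$. Its norm is $11/9$. Since $\bar f_1=(-1,0,1,1,0,-1)/18$, the additional term $f_1\otimes\bar f_1$ of $\bar Z_1$ contributes at most $8/81$. The interpolant of $\bar\kappa_1$ costs $1/9$. In total, the cost is at most

$$\frac{11}9+\frac8{81}+\frac19+0.136+0.567<2.14. \tag{26}$$

From (15) and (24)–(26) we obtain the following sequences for $\phi_{j,x}$. The last column bounds $3\sum_n4^{-n}q_n$, which is the left-hand side of (6).

| Position of $x$ | $q_1$ | $q_n$, $n\ge2$ | Bound |
|---|---|---|---|
| node of level $j-1$ | $1.028$ | $2^{-n}(3.112-2.112\cdot2^{-n})$ | $0.912$ |
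| any other point on a grid line of level $j-2$ | $1.07$ | $2.45\cdot2^{-n}$ | $0.934$ |
| all remaining points | $1.225$ | $0$ | $0.919$ |

This completes the proof of Proposition 2, and with it the proof of Theorem 1. ∎
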